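\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lh}{\hat{L}}

\title[Exact Empirical Likelihood ABC]{On an Exact Empirical Likelihood ABC Method for Unimodal Summary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayesian methods that use only simulated summary statistics usually target an approximate posterior. The error comes from a tolerance or from a working model for the summaries. We show that neither is needed when the summaries have a unimodal density on $\R^r$, that is, a density with convex upper level sets. From local empirical likelihoods we construct a non-negative, affine equivariant likelihood estimator that is exactly unbiased at every continuity point of every such density. It uses a random number of replicates with mean $4m$, for any chosen integer $m\ge16$, and it requires no smoothness bound, scale or other constant of the model. For almost every observed summary, the resulting pseudo-marginal chain targets the true posterior given that summary, at every sample size. Under a mild integrability condition on the level sets, the relative $L^p$ error, averaged over the observed summary, is $O\{(\log m/m)^{2/(r+5)}\}$ for $1\le p<(r+5)/(r+3)$. A variant for log-concave densities has error $O\{(\log m/m)^{2/(r+4)}\}$ for $1\le p<(r+4)/(r+2)$, uniformly over that class. Both ranges of $p$ are the largest possible for non-negative unbiased estimators with a finite expected number of replicates, and both rates are optimal up to the logarithm. For the class of mixtures of two log-concave densities, no non-negative unbiased estimator exists.
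\end{abstract}

\maketitle

\section{Introduction}

Approximate Bayesian computation (ABC) is used when a model can be simulated but its likelihood cannot be evaluated. The data are reduced to a summary statistic, and the aim is to sample from the posterior given this summary. A continuous summary is never reproduced exactly by simulation. Classical ABC therefore accepts simulations within a tolerance of the observation, and the tolerance changes the target.

The synthetic likelihood of Wood (2010) replaces the tolerance by a normal model, fitted to several replicates of the summary at each parameter value. If the summaries are exactly normal, the estimator of Ghurye and Olkin (1969) is non-negative and unbiased for their density. Price et al.\ (2018) insert it into a pseudo-marginal algorithm (Beaumont, 2003; Andrieu and Roberts, 2009), whose target is then the true posterior. This guarantee depends on normality. The more flexible versions of Fasiolo et al.\ (2018) and An et al.\ (2020) are approximations.

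Empirical likelihood was brought into this area by Mengersen et al.\ (2013). Chaudhuri, Ghosh, Nott and Pham (2020) use it to seek a method that needs only simulated summaries, with no tolerance and no assumption of normality. They weight the replicates so that the weighted mean equals the observed summary, and combine the mean log-weight with an entropy estimate. The resulting likelihood vanishes when the observation is outside the convex hull of the replicates. They prove posterior consistency, but their posterior is still an approximation. In their normal example, nominal $95\%$ intervals have coverage between $0.72$ and $0.93$. Their work leads to the question of whether a method of this kind can recover the true posterior itself.

There are known obstacles. Rosenblatt (1956) showed that a general continuous density has no unbiased estimator based on a sample of fixed size. Random sample sizes can remove the bias (Rychlik, 1995; McLeish, 2011; Rhee and Glynn, 2015). In the work closest to ours, Tran and Kohn (2015) apply this device to kernel ABC for twice differentiable densities. Their estimator can be negative, so it cannot be used in a pseudo-marginal chain. Jacob and Thiery (2015) prove that no general algorithm turns signed unbiased estimators of a positive quantity into non-negative ones. Exact conditioning is possible if one can differentiate through the simulator (Graham and Storkey, 2017), but that requires more than its output.

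In this article we show that the obstacles disappear under one qualitative condition, unimodality of the density of the summaries. If an observation is surrounded by regions of high density, unimodality forces the density at the observation to be high as well. A local form of the convex hull condition therefore gives a lower bound for the likelihood in every window, however large. We maximise this bound over the windows spanned by the replicates, which removes the tolerance. Since the remaining error is essentially one-sided, we can remove the bias by adding non-negative corrections. To our knowledge, non-negative unbiased estimators of a density value were not previously known for the unimodal or the log-concave class, even on the line.

Several ingredients have precedents. Shape constraints are used to obtain confidence bounds by Hengartner and Stark (1995), D\"umbgen (2003) and Walther et al.\ (2022). Approximation from below with a shrinking margin is the basic device of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Comparing a statistic with its average over sub-blocks, at a random level, follows Blanchet and Glynn (2015). The exponents in our error bounds are also familiar from density estimation. The exponent $2/(r+4)$ is minimax for log-concave densities in total variation (Kur et al., 2019). The exponent $2/(r+5)$ arises from the approximation of convex level sets in Diakonikolas et al.\ (2017), and for $r=1$ it is that of Birg\'e (1987). Our contribution here is that these rates are compatible with non-negativity and exact unbiasedness.

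Section 2 constructs the estimator and states its exactness. Section 3 bounds its noise and shows which of its features are unavoidable. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Exact Empirical Likelihood Posterior}

Let $\pi$ be a prior density on $\Theta$. Given $\theta$, the summary has a Lebesgue density $f_\theta$ on $\R^r$, and $f_\theta(x)$ is jointly measurable in $(\theta,x)$. We write $x$ for the observed summary. The target is
\[
\Pi(\theta\mid x)=\frac{\pi(\theta)f_\theta(x)}{Z(x)},\qquad Z(x)=\int\pi(\theta)f_\theta(x)\,d\theta .
\]
For the construction, fix $\theta$ and write $f=f_\theta$. The replicates $g_1,g_2,\ldots$ are independent draws from $f$, and $h_i=g_i-x$. The volume of a set $K$ is $|K|$.

A function $\bar f:\R^r\to[0,\infty]$ is \emph{unimodal} if $\{\bar f>t\}$ is convex for every $t$. Every log-concave function $\bar f:\R^r\to[0,\infty)$ is unimodal. We treat the two classes together, with the following notation.

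\begin{center}
\begin{tabular}{lllccc}
Case & Class $\F$ & Mean $\M$ & $b$ & $\gamma$ & $p^*=1/(1-\gamma)$\\ \hline
(U) & unimodal & minimum & $1$ & $2/(r+5)$ & $(r+5)/(r+3)$\\
(L) & log-concave & harmonic mean & $2^r$ & $2/(r+4)$ & $(r+4)/(r+2)$
\end{tabular}
\end{center}

\noindent Here $\M$ acts on vectors of $2^r$ non-negative numbers, and it is zero if any entry is zero. Functions in $\F$ need not integrate to one. Each statement below holds in both cases unless we say otherwise.

\subsection{Local Empirical Likelihood}

A non-singular $r\times r$ matrix $A$ defines a window $A(-1,1)^r$. Up to a null set, the window is the union of the $2^r$ cells
\[
Q_s(A)=\{Au:\ 0<s_lu_l<1,\ l=1,\ldots,r\},\qquad s\in\{-1,1\}^r,
\]
each of volume $|\det A|$. Out of $k$ replicates, let $N_s(A)$ be the number with $h_i\in Q_s(A)$.

Give probability weights $w_i$ to the replicates in the cells, and maximise the empirical likelihood $\prod w_i$ subject to
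\[
\sum_iw_i\left[1\{h_i\in Q_s(A)\}-2^{-r}\right]=0\quad\text{for all }s .
\]
This problem is feasible exactly when every cell is occupied, and then $x$ lies in the convex hull of the replicates. The solution is $\hat w_i=2^{-r}/N_s(A)$ for $h_i\in Q_s(A)$. The effective number of replicates is $1/\max\hat w_i$ in case (U) and $1/\sum\hat w_i^2$ in case (L). In both cases it equals $2^rY(A)$, where
\[
Y(A)=\M\{(N_s(A))_s\}.
\]
Dividing by $k$ and by the volume of the window gives the density estimate $Y(A)/(k|\det A|)$. Its population version is $\M\{a(A)\}$, where
\[
a_s(A)=\frac1{|\det A|}\int_{Q_s(A)}f(x+y)\,dy .
\]

\begin{lemma}\label{lem:geom}
If $f\le\bar f$ and $\bar f\in\F$, then $\M\{a(A)\}\le\bar f(x)$ for every $x$ and every non-singular $A$.
\end{lemma}

\subsection{Choice of Windows}

Lemma \ref{lem:geom} holds for every window, so we may take the best one after allowing for sampling error. Let $k\ge16$ and take $2k$ replicates. Let $\mathcal A$ be the set of non-singular matrices whose columns are among $h_1,\ldots,h_k$. Compute the counts $N_s(A)$ from $h_{k+1},\ldots,h_{2k}$, and put
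\begin{equation}\label{eq:S}
S^{(k)}=\max_{A\in\mathcal A}\frac{\bigl[Y(A)-\{b\lambda_kY(A)\}^{1/2}\bigr]_+}{k|\det A|},\qquad\lambda_k=2(r+1)\log k .
\end{equation}
An empty maximum is zero. The next two lemmas control the errors of $S^{(k)}$ from above and from below.

\begin{lemma}\label{lem:upper}
Suppose that $f\le\bar f\in\F$ and $F=\bar f(x)<\infty$. Then $E(S^{(k)}-F)_+^2\le F^2/k$.
\end{lemma}

The bound is relative to $F$, however small $F$ may be, and it involves no other feature of $f$. This is why no constant of the model enters the method.

\begin{lemma}\label{lem:lower}
There is a constant $c_0$, depending only on $r$, with the following property. Let $G=-G$ be a convex set of finite volume, and suppose that $f(x+y)\ge t>0$ for $y\in G$. Let $\tau=t$, or, in case (L), let $\tau>0$ be any number such that
\[
\frac1{f(x+y)}+\frac1{f(x-y)}\le\frac2\tau\qquad(y\in G).
\]
If $0<\delta<1$ and $kt|G|\delta^2\ge c_0\log k$, then $P\{S^{(k)}<(1-\delta)\tau\}\le(r+2^r)/k$.
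\end{lemma}

\subsection{Removing the Bias}

Fix an integer $m\ge16$. For $j\ge0$ let
\[
k_j=5^jm,\qquad\eta_j=2^{2-j}m^{-1/2},\qquad S_j=(1-\eta_j)S^{(k_j)} .
\]
We define statistics $B_j$ of $2k_j$ replicates recursively, starting from $B_0=S_0$. For $j\ge1$, split the $2k_j$ replicates into five consecutive blocks of equal size. Let $\bar B_{j-1}$ be the average of $B_{j-1}$ over the blocks, and set
\begin{equation}\label{eq:B}
B_j=\max(\bar B_{j-1},S_j),\qquad D_j=B_j-\bar B_{j-1}\ge0 .
\end{equation}

Let $J$ be independent of the replicates. It takes each value $j\ge1$ with probability
\[
\rho_j=\frac{5^{-j}}{j(j+1)},
\]
and it is zero otherwise. Compute $B_0$ from $2m$ replicates. If $J\ge1$, compute $D_J$ from $2k_J$ further replicates. The likelihood estimator is
\begin{equation}\label{eq:L}
\Lh=\Lh(x)=\begin{cases}B_0,&J=0,\\ B_0+D_J/\rho_J,&J\ge1.\end{cases}
\end{equation}

Each maximum in \eqref{eq:B} raises the expectation, and there are infinitely many of them. The next lemma shows that averaging over blocks, together with the margins $\eta_j$, prevents the total from overshooting.

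\begin{lemma}\label{lem:debias}
We have $E\Lh\ge\limsup_jES^{(k_j)}$. If $0\le F<\infty$ and $E(S^{(k_j)}-F)_+^2\le F^2/k_j$ for all $j$, then $E\Lh\le F$.
\end{lemma}

\begin{theorem}\label{thm:exact}
Let $m\ge16$, let $f$ be any density on $\R^r$, and let $x\in\R^r$.
\begin{itemize}
\item[(a)] $\Lh$ is non-negative, and the expected number of replicates is $4m$. If an invertible affine map $y\mapsto Hy+c$ is applied to $x$ and the replicates, then $\Lh$ is divided by $|\det H|$.
\item[(b)] If $f$ is continuous at $x$, then $E\Lh\ge f(x)$.
\item[(c)] If $f\le\bar f\in\F$, then $E\Lh\le\bar f(x)$.
\end{itemize}
In particular, for every density $f\in\F$,
\[
E\Lh(x)=f(x)
\]
at every continuity point $x$ of $f$, and hence for almost every $x$.
\end{theorem}

\subsection{The Posterior}

The pseudo-marginal chain has state $(\theta,\Lh)$ with $\Lh>0$. It draws $\theta'$ from a proposal density $q(\theta,\theta')$ and computes a fresh estimate $\Lh'$ at $\theta'$. It accepts the pair with probability
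\[
\min\left\{1,\frac{\pi(\theta')\Lh'q(\theta',\theta)}{\pi(\theta)\Lh\,q(\theta,\theta')}\right\}.
\]
The chain has an invariant distribution under which $\theta$ has density
\[
\hat\Pi(\theta\mid x)\propto\pi(\theta)E_\theta\Lh(x)
\]
(Andrieu and Roberts, 2009). From now on, $E_x$ and ``almost every observed summary'' refer to the prior predictive density $Z$.

\begin{corollary}\label{cor:post}
Let $m\ge16$.
\begin{itemize}
\item[(a)] If $f_\theta\in\F$ for every $\theta$, then $\hat\Pi(\cdot\mid x)=\Pi(\cdot\mid x)$ for almost every observed summary.
\item[(b)] Suppose only that each $f_\theta$ is continuous almost everywhere and has a majorant in $\F$ with integral at most $1+\epsilon$. Then $E_x\,d_{TV}\{\hat\Pi(\cdot\mid x),\Pi(\cdot\mid x)\}\le\epsilon$.
\end{itemize}
\end{corollary}

Under (a), credible sets have exactly their nominal coverage when $\theta$ is drawn from the prior. Any consistency or Bernstein--von Mises theorem for the true posterior carries over with $m$ fixed.

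Part (b) covers summaries that are unimodal only in the limit. Suppose that the summaries of $n$ observations have densities that are continuous almost everywhere. Suppose also that, after an affine standardisation depending on $n$ and $\theta$, these densities are bounded above both by $f_\infty+\epsilon_n$ and by $C(1+\|y\|)^{-r-1}$. Here $f_\infty$ is a unimodal density, $\epsilon_n\to0$, and neither bound depends on $\theta$. The minimum of the two bounds is unimodal, and its integral tends to one by dominated convergence. In case (U) the expected posterior error therefore tends to zero for fixed $m$. The limit $f_\infty$ need not be normal, and the algorithm does not need to know it or the standardisation.

\section{Properties of the Exact Empirical Likelihood}

\subsection{Behaviour with a Growing Number of Replications}

For models in $\F$, the value of $m$ affects only the efficiency of sampling. That efficiency is governed by the relative error of $\Lh$. Define the affine invariant quantity
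\[
\Lambda(f)=\int_0^\infty\bigl(t\,|\{f>t\}|\bigr)^{1/3}\,\frac{dt}t .
\]

\begin{theorem}\label{thm:noise}
Let $1\le p<p^*$. There is a constant $C_{r,p}$ such that, for every density $f\in\F$ and every $m\ge16$,
\[
\int_{\{f>0\}}E\left|\frac{\Lh(x)}{f(x)}-1\right|^pf(x)\,dx\le C_{r,p}\,\Lambda(f)\left(\frac{\log m}m\right)^{\gamma p}.
\]
The quantity $\Lambda(f)$ is finite if $f$ is bounded and has a finite moment of some positive order. For log-concave $f$ it is bounded by a constant depending only on $r$.
\end{theorem}

The density may have kinks and jumps, and it may be nearly degenerate in some directions. Let $\bar\Lambda=\int\Lambda(f_\theta)\pi(\theta)\,d\theta$. By the \emph{ideal chain} we mean the Metropolis--Hastings chain that uses the true likelihood and the same proposal $q$.

\begin{corollary}\label{cor:mix}
Suppose that $f_\theta\in\F$ for every $\theta$, that $\bar\Lambda<\infty$, and that $m\ge16$.
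\begin{itemize}
\item[(a)] Let $d_I(x)$ be the total variation distance between the laws of $(\theta_0,\ldots,\theta_I)$ under the stationary pseudo-marginal chain and the stationary ideal chain. Then
\[
E_x\,d_I(x)\le3C_{r,1}\,\bar\Lambda\,I\,(\log m/m)^\gamma .
\]
\item[(b)] Let $\theta_1,\theta_2,\ldots$ be independent draws from $\pi$, with independent estimates $\Lh_i$, and let $\xi$ be bounded and measurable. For almost every observed summary with $\sup_\theta f_\theta(x)<\infty$, and every $a<\gamma$,
\[
\frac{\sum_{i\le I}\xi(\theta_i)\Lh_i}{\sum_{i\le I}\Lh_i}-\int\xi(\theta)\Pi(\theta\mid x)\,d\theta=o(I^{-a})\quad\text{almost surely.}
\]
\end{itemize}
\end{corollary}

For log-concave summaries, the bound in (a) is free of the model, the prior, the proposal, the sample size and the dimension of $\theta$. In case (L) the limiting exponent in (b) is $2/(r+4)$. This is the exponent that rejection ABC attains for smooth models with an optimally chosen tolerance (Barber et al., 2015).

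\subsection{Limits of Exact Likelihood Estimation}

A \emph{procedure} draws replicates one at a time, possibly using auxiliary randomness. It stops after $N$ draws and returns a real number $T$. We require $N<\infty$ almost surely under each density considered. A procedure is \emph{exact at $x$} for a class if $T\ge0$ and $E_fT=f(x)$ for every density $f$ in the class that is continuous at $x$.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{itemize}
\item[(a)] Let a procedure be exact at $x$ for $\F$. Under every density in $\F$, $T=0$ almost surely on the event that $x$ is outside the convex hull of $g_1,\ldots,g_N$.
\item[(b)] No procedure is exact at $x$ for the class of mixtures of two log-concave densities.
\item[(c)] Let a procedure be exact at $x$ for $\F$. Let $f$ be any normal density, with mean different from $x$ in case (U). Then $E_f(TN)=\infty$, so $N$ is unbounded. If $E_fN<\infty$, then $E_fT^{p^*}=\infty$.
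\item[(d)] There are positive constants $c_r$ and $\Lambda_r$ with the following property. Let $T(x)$, $x\in\R^r$, be a jointly measurable family of procedures, possibly biased or signed. Suppose that $E_fN\le4m$ for all $x$ and all densities $f\in\F$, where $m\ge16$. Then some density $f\in\F$ with $\Lambda(f)\le\Lambda_r$ satisfies
\[
\int E_f|T(x)-f(x)|\,dx\ge c_rm^{-\gamma}.
\]
\end{itemize}
\end{theorem}

Vanishing outside the convex hull is usually regarded as a defect of empirical likelihood. Part (a) shows that every exact estimator for these classes has it. Part (b) shows that Theorem \ref{thm:exact} cannot be extended to all two-component mixtures. Parts (c) and (d) show that the range of $p$ in Theorem \ref{thm:noise} is sharp, and that its rate is sharp up to the logarithm. In particular, an exact procedure with $E_fN<\infty$ has infinite variance at the normal densities in (c).

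\section{Illustrative Examples}

\subsection{Means, quantiles and extremes}

Let the data be an independent sample from a log-concave density on the line. The ordered sample has a log-concave joint density, since it is a product of log-concave factors restricted to a convex cone. Marginals of log-concave densities are log-concave (Pr\'ekopa, 1973). Hence any linearly independent collection of linear combinations of order statistics has a log-concave density, at every sample size. This includes the mean, the median, the quartiles and the maximum. The last of these need not be asymptotically normal.

For a $N(\mu,1)$ sample of size $n\ge4$, the first two raw moments have joint density proportional to
\[
(y_2-y_1^2)_+^{(n-3)/2}\exp(n\mu y_1-ny_2/2),
\]
which is also log-concave. Thus Corollary \ref{cor:post}(a) applies to five of the seven sets of summaries in Table 1 of Chaudhuri et al.\ (2020). For those five sets, they report coverages between $0.76$ and $0.93$.

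\subsection{Dependent and heavy-tailed data}

Suppose that the summary is an affine function of independent log-concave innovations, of full rank, with coefficients depending arbitrarily on $\theta$. Its density is then log-concave. Linear summaries of linear state space models with Laplace or logistic noise are of this form.

Every non-degenerate stable law on the line is unimodal (Yamazato, 1978). It also has a bounded density and a fractional moment. Case (U) of Theorems \ref{thm:exact} and \ref{thm:noise} therefore applies to the mean of a stable sample, including when that mean has no expectation.

\section{Discussion}

For unimodal summaries, simulation alone is enough to target the true posterior given the summary. The number of replicates then controls only the Monte Carlo error. The information lost in passing from the data to the summary is a separate matter, which we have not addressed.

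The results measure cost by the number of simulations, and we have not carried out numerical experiments. The constants grow quickly with $r$, because each of the $2^r$ cells must be occupied. Direct evaluation of \eqref{eq:S} takes $O(k^{r+1})$ arithmetic operations for fixed $r$, so with our choice of $\rho_j$ the expected arithmetic cost is infinite. The choice $\rho_j=5^{-(r+2)j}$ makes it finite. Exactness, Theorem \ref{thm:noise} for $p=1$, Corollary \ref{cor:post} and Corollary \ref{cor:mix}(a) are unaffected by this change, since their proofs use only that $\rho_j>0$.

Unimodality is an assumption on the model, and it may be hard to verify for a complex simulator. We do not claim it for the $g$-and-$k$, ARCH or stereological examples of Chaudhuri et al.\ (2020). When it fails, Corollary \ref{cor:post}(b) bounds the posterior error by the excess mass of a unimodal majorant.

\appendix
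\section*{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and $p$. They may change from line to line.

\medskip
\noindent{\it Proof of Lemma \ref{lem:geom}.}
For any $v\ne0$ there is a cell on which $v^Ty<0$. Indeed, $A^Tv\ne0$, and it suffices to choose $s$ with $s_l(A^Tv)_l\le0$ for all $l$.

In case (U), the convex set $\{\bar f>\bar f(x)\}$ does not contain $x$. It therefore lies in a half-space $\{x+y:v^Ty\ge0\}$. On the cell just described we have $f(x+y)\le\bar f(x)$, which proves the claim.

In case (L), suppose first that $x$ is not interior to the convex set $\{\bar f>0\}$. The same argument gives a cell with $a_s=0$, so $\M(a)=0$. Otherwise $\log\bar f$ has a supergradient $v$ at $x$, and $f(x+y)\le\bar f(x)e^{v^Ty}$. Put $\beta=A^Tv$ and $\alpha(z)=\int_0^1e^{zu}\,du$. Then $a_s\le\bar f(x)\prod_l\alpha(s_l\beta_l)$. Also
\[
\frac12\left\{\frac1{\alpha(z)}+\frac1{\alpha(-z)}\right\}=\frac z2\coth\frac z2\ge1,
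\]
with value one at $z=0$. Summing over $s$ and factorising gives $2^{-r}\sum_s1/a_s\ge1/\bar f(x)$. \hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{lem:upper}.}
Condition on the first $k$ replicates and fix $A\in\mathcal A$. Let $S_A$ be the corresponding term of \eqref{eq:S}, and write $\lambda=\lambda_k$. Let $\mu_s=EN_s=k|\det A|a_s$. If some $\mu_s$ is zero, then $S_A=0$ almost surely. So assume that all are positive. Lemma \ref{lem:geom} then gives $F>0$.

We claim that $Y/b\le X$, where $X$ is a sum of $k$ independent variables with values in $[0,1]$ and
\[
EX\le\mu:=k|\det A|F/b .
\]
In case (U), take $X=N_s$ for a cell that minimises $\mu_s$. In case (L), if all counts are positive, the Cauchy--Schwarz inequality gives $(\sum1/\mu_s)^2\le(\sum1/N_s)(\sum N_s/\mu_s^2)$. Hence
\[
\frac Y{2^r}\le X:=\sum_s\frac{\mu_s^{-2}}{(\sum_{s'}1/\mu_{s'})^2}\,N_s ,
\]
and this is trivial if some count is zero. The coefficients are at most one and the cells are disjoint. In both cases $EX=\M\{(\mu_s)_s\}/b$, which is at most $\mu$ by Lemma \ref{lem:geom}.

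Let $t\ge1$ and $\nu=t\mu$. Let $y>\lambda$ solve $y-(\lambda y)^{1/2}=\nu$. The function $z\mapsto\{z-(\lambda z)^{1/2}\}_+$ is non-decreasing, so $S_A>tF$ implies $X>y$. Chernoff's bound gives $P(X>y)\le\exp[-\{y\log(y/\mu)-y+\mu\}]$. We have
\[
y\log\frac y\mu-y+\mu=\left(y\log\frac y\nu-y+\nu\right)+(y-\nu)\log t+\nu\left(\log t-1+\frac1t\right).
\]
The first term equals $\int_\nu^y\log(z/\nu)\,dz$, which is at least $(y-\nu)^2/(2y)=\lambda/2$. The second is at least $\lambda\log t$, because $y-\nu=(\lambda y)^{1/2}\ge\lambda$. The third is non-negative. Thus $P(S_A>tF)\le e^{-\lambda/2}t^{-\lambda}$. Since $\lambda\ge3$,
\[
E(S_A-F)_+^2\le F^2e^{-\lambda/2}\int_1^\infty2(t-1)t^{-\lambda}\,dt\le F^2k^{-r-1}.
\]
Summing over the at most $k^r$ matrices in $\mathcal A$ completes the proof. \hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{lem:lower}.}
The hypotheses force $|G|>0$. A linear change of coordinates multiplies $f$, $t$, $\tau$ and $S^{(k)}$ by a common factor, and it leaves $t|G|$ unchanged. By John's theorem, we may therefore assume that $G$ contains the open unit ball and lies in the closed ball of radius $\sqrt r$.

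Consider the $r$ balls of radius $1/(4r^2)$ centred at $e_l/(2r)$, where $e_1,\ldots,e_r$ is the standard basis. Each lies in $G$ and has volume at least $c|G|$. The probability that one of them contains none of $h_1,\ldots,h_k$ is at most $r\exp(-ckt|G|)$. This is at most $r/k$ if $c_0$ is large.

Otherwise, take the first $h_i$ in each ball as the columns of $A$. Then $2rA$ differs from the identity by a matrix whose columns have norm at most $1/(2r)$. That matrix has operator norm at most $1/2$. Hence $|\det A|\ge(4r)^{-r}\ge c|G|$. The columns of $A$ have norm less than $1/r$, so the window lies in $G$.

It follows that $a_s\ge t$ for all $s$. We also have $\M(a)\ge\tau$. For the second choice of $\tau$, Jensen's inequality bounds $2^{-r}\sum1/a_s$ by the average of $1/f(x+y)$ over the window. That average is at most $1/\tau$, because the window is symmetric.

Given the first $k$ replicates, $N_s$ is binomial with mean $\mu_s\ge cc_0\delta^{-2}\log k$. For large $c_0$,
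\[
P\{N_s<(1-\delta/2)\mu_s\}\le\exp(-\delta^2\mu_s/8)\le1/k .
\]
Suppose that none of these $2^r$ events occurs. Then $Y\ge(1-\delta/2)k|\det A|\tau$. For large $c_0$ we also have $Y\ge4b\lambda_k/\delta^2$, so that $(b\lambda_kY)^{1/2}\le\delta Y/2$. Therefore $S^{(k)}\ge(1-\delta/2)^2\tau\ge(1-\delta)\tau$. \hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{lem:debias}.}
All terms are non-negative, and $EB_j=EB_{j-1}+ED_j$. Hence
\[
E\Lh=EB_0+\sum_{j\ge1}ED_j=\lim_jEB_j .
\]
The first claim follows because $B_j\ge S_j$ and $\eta_j\to0$.

For the second claim, put $t_j=(1-\eta_j)F$ and $X_j=(B_j-t_j)_+$. We show by induction that
\begin{equation}\label{eq:ind}
EX_j^2\le\eta_j^2F^2/4 .
\end{equation}
The hypothesis gives $E(S_j-t_j)_+^2\le F^2/k_j$ for all $j$. For $j=0$ this is $\eta_0^2F^2/16$, so \eqref{eq:ind} holds.

Let $j\ge1$, and let $\bar X_{j-1}$ be the average of $X_{j-1}$ over the five blocks. The induction hypothesis gives $EX_{j-1}\le\eta_jF=t_j-t_{j-1}$. Since $\bar B_{j-1}\le t_{j-1}+\bar X_{j-1}$,
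\[
(\bar B_{j-1}-t_j)_+\le(\bar X_{j-1}-EX_{j-1})_+ .
\]
The blocks are independent, so the right side has second moment at most $EX_{j-1}^2/5\le\eta_j^2F^2/5$. Moreover $1/k_j=(4/5)^j\eta_j^2/16\le\eta_j^2/20$. By \eqref{eq:B},
\[
EX_j^2\le E(\bar B_{j-1}-t_j)_+^2+E(S_j-t_j)_+^2\le\left(\frac15+\frac1{20}\right)\eta_j^2F^2 .
\]
This proves \eqref{eq:ind}. It follows that $EB_j\le t_j+\eta_jF/2\le F$ for all $j$. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:exact}.}
The expected number of replicates is $2m+\sum_{j\ge1}2k_j\rho_j=4m$. An affine map leaves the counts unchanged and multiplies each $|\det A|$ by $|\det H|$. This proves (a).

For (b), we may assume $f(x)>0$. Take $0<t<f(x)$ and a ball $G$, centred at zero, on which $f(x+y)\ge t$. For each fixed $\delta$, Lemma \ref{lem:lower} applies for all large $k$. Hence $\liminf_kES^{(k)}\ge(1-\delta)t$. Let $\delta\downarrow0$ and $t\uparrow f(x)$, and use Lemma \ref{lem:debias}.

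Part (c) is trivial if $\bar f(x)=\infty$. Otherwise it follows from Lemmas \ref{lem:upper} and \ref{lem:debias}.

Finally, every discontinuity of $f$ lies on the boundary of $\{f>t\}$ for some rational $t>0$. For $f\in\F$ these sets are convex, so their boundaries are null. \hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{cor:post}.}
Part (a) is the case $\epsilon=0$ of (b). Let $\hat Z(x)=\int\pi(\theta)E_\theta\Lh(x)\,d\theta$. Theorem \ref{thm:exact}(c) gives $\int\hat Z\le1+\epsilon$. By Theorem \ref{thm:exact}(b) and Fubini's theorem, for almost every $x$ we have $E_\theta\Lh(x)\ge f_\theta(x)$ for $\pi$-almost every $\theta$. For such $x$ we get $\hat\Pi\ge(Z/\hat Z)\Pi$, and hence
\[
d_{TV}(\hat\Pi,\Pi)\le1-Z/\hat Z\le(\hat Z-Z)/Z .
\]
Multiply by $Z$ and integrate. \hfill$\square$

\medskip
For a convex set $K\subset\R^d$, let $u_K(z)=|(K-z)\cap(z-K)|$ be the volume of its Macbeath region at $z$. The next estimate is a form of a classical bound (B\'ar\'any and Larman, 1988). We include a short proof by rearrangement; see Kiener (1986) for a related use of that method.

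\begin{lemma}\label{lem:wet}
If $K\subset\R^d$ is convex with $0<|K|<\infty$, then for all $v>0$,
\[
|\{z\in K:u_K(z)\le v\}|\le C_d\,|K|^{(d-1)/(d+1)}\,v^{2/(d+1)} .
\]
\end{lemma}

\noindent{\it Proof.}
We have $u_K(z)=(1_K*1_K)(2z)$. This function vanishes outside $K$, and its integral is $2^{-d}|K|^2$. For a set $E$, let $E^*$ be the centred ball of the same volume. Riesz's rearrangement inequality gives $\int_Eu_K\le\int_{E^*}u_{K^*}$. With $E=\{u_K>2v\}$, it follows that $\int(u_K-2v)_+\le\int(u_{K^*}-2v)_+$.

Now use the identity $(2v-u)_+=(u-2v)_++2v-u$. It yields
\[
v\,|\{z\in K:u_K\le v\}|\le\int_K(2v-u_K)_+\le\int_{K^*}(2v-u_{K^*})_+\le2v\,|\{z\in K^*:u_{K^*}\le2v\}| .
\]
By scaling, assume that $K^*$ is the unit ball. Then $u_{K^*}(z)$ is twice the volume of a cap of height $1-\|z\|$, so it is at least $c_d(1-\|z\|)^{(d+1)/2}$. The last set therefore lies in a shell of width $C_dv^{2/(d+1)}$. \hfill$\square$

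\medskip
\noindent{\it Proof of Theorem \ref{thm:noise}.}
We have $t|\{f>t\}|\le1$ and $\int_0^\infty|\{f>t\}|\,dt=1$, so $\Lambda=\Lambda(f)\ge1$. For a random function $U(x)$, define a norm by
\[
\|U\|_f^p=\int_{\{f>0\}}E|U(x)/f(x)|^pf(x)\,dx .
\]

\emph{Step 1: points at which $S^{(k)}$ is too small.} Fix $k\ge16$ and put $\ell=c_0(\log k)/k$. For an integer $l$, let
\[
E_l=\{2^l<f\le2^{l+1}\},\qquad V_l=|\{f>2^{l-2}\}|,\qquad\delta_l=\{\ell/(2^lV_l)\}^\gamma .
\]
We need only consider $l$ with $|E_l|>0$. For $0<\delta<1/2$, call $x$ \emph{$\delta$-bad} if
\[
P\{S^{(k)}(x)<(1-2\delta)f(x)\}>(r+2^r)/k .
\]
Let $\zeta=(r+5)/(r+1)$ in case (U) and $\zeta=(r+4)/(r+2)$ in case (L). In both cases $\zeta\ge p^*>p$. We claim that
\begin{equation}\label{eq:bad}
|\{x\in E_l:x\text{ is $\delta$-bad}\}|\le CV_l\min\{1,(\delta_l/\delta)^\zeta\}.
\end{equation}
The bound by $V_l$ is trivial.

In case (U), consider the levels $t_i=2^l(1+i\delta)$ for integers $0\le i\le1/\delta$. Let $K_i=\{f>t_i\}$, so that $|K_i|\le V_l$. Given $x\in E_l$, take the largest $i$ with $t_i<f(x)$. Then $x\in K_i$ and $t_i\ge(1-\delta)f(x)$. Apply Lemma \ref{lem:lower} with $G=(K_i-x)\cap(x-K_i)$ and $\tau=t=t_i$. It shows that $x$ is not $\delta$-bad if $u_{K_i}(x)\ge\ell/(2^l\delta^2)$. There are at most $2/\delta$ levels. By Lemma \ref{lem:wet}, the bad points have volume at most
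\[
\frac C\delta\,V_l\left(\frac\ell{2^lV_l\delta^2}\right)^{2/(r+1)}=CV_l(\delta_l/\delta)^\zeta .
\]

In case (L), the function $\chi=2^l/f$ is convex, and $1/2\le\chi<1$ on $E_l$. The set
\[
K=\{(y,a):\chi(y)\le a<4\}\subset\R^{r+1}
\]
is convex, with $|K|\le4V_l$. Let $x\in E_l$ and $0<e\le\delta/2$, and put $z=(x,\chi(x)+e)\in K$. Every point $(y,\sigma)$ of $(K-z)\cap(z-K)$ satisfies $\chi(x\pm y)<4$ and
\begin{equation}\label{eq:fibre}
\chi(x+y)-\chi(x)-e\le\sigma\le\chi(x)+e-\chi(x-y).
\end{equation}
By convexity of $\chi$, this interval has length at most $2e\le\delta$. Let $G$ be the projection of $(K-z)\cap(z-K)$ onto $\R^r$. It is convex and symmetric, and $u_K(z)/\delta\le|G|\le V_l$. For $y\in G$ we have $f(x+y)>2^{l-2}$. By \eqref{eq:fibre} we also have
\[
\chi(x+y)+\chi(x-y)\le2\chi(x)+2e\le2(1+\delta)\chi(x).
\]
Apply Lemma \ref{lem:lower} with $t=2^{l-2}$ and $\tau=f(x)/(1+\delta)$. If $x$ is $\delta$-bad, then $u_K(z)<4\ell/(2^l\delta)$ for every $e\in(0,\delta/2]$. Fubini's theorem and Lemma \ref{lem:wet}, with $d=r+1$, bound the volume of the bad points by
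\[
\frac C\delta\,V_l\left(\frac\ell{2^lV_l\delta}\right)^{2/(r+2)}=CV_l(\delta_l/\delta)^\zeta .
\]
This proves \eqref{eq:bad}.

\emph{Step 2: the error at one level.} Write the $p$th moment of $(1-S^{(k)}/f)_+$ as an integral of its tail probabilities. Since $p<\zeta$, \eqref{eq:bad} gives
\begin{align*}
\|(f-S^{(k)})_+\|_f^p&\le\frac Ck+C\sum_l2^lV_l\int_0^\infty\delta^{p-1}\min\{1,(\delta_l/\delta)^\zeta\}\,d\delta\\
&\le\frac Ck+C\ell^{\gamma p}\sum_l(2^lV_l)^{1-\gamma p}.
\end{align*}
Here $2^lV_l\le4$ and $\gamma p<\gamma/(1-\gamma)\le2/3$. Also $t|\{f>t\}|\ge2^lV_l/8$ for $2^{l-3}\le t\le2^{l-2}$. The last sum is therefore at most $C\Lambda$.

Since $p<2$, Lemma \ref{lem:upper} gives $\|(S^{(k)}-f)_+\|_f\le k^{-1/2}$. Since $5^{2/5}<2$ and $\gamma\le2/5$, we have $\eta_j\le4k_j^{-\gamma}$. Together these bounds give
\begin{equation}\label{eq:level}
\|S_j-f\|_f\le C\Lambda^{1/p}(\log k_j/k_j)^\gamma .
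\end{equation}

\emph{Step 3: summing over levels.} Let $\bar S_{j-1}$ be the average of $S_{j-1}$ over the five blocks. Since $B_{j-1}\ge S_{j-1}$, we have $D_j\le|S_j-\bar S_{j-1}|$. Hence $\|D_j\|_f\le\|S_j-f\|_f+\|S_{j-1}-f\|_f$. Use \eqref{eq:level} and $\log k_j\le(j+1)\log m$ to get
\begin{align*}
\|\Lh-f\|_f^p&\le C\|S_0-f\|_f^p+C\sum_{j\ge1}\rho_j^{1-p}\|D_j\|_f^p\\
&\le C\Lambda\left(\frac{\log m}m\right)^{\gamma p}\Bigl\{1+\sum_{j\ge1}(j+1)^3\,5^{j(p-1-\gamma p)}\Bigr\}.
\end{align*}
The series converges because $p<1/(1-\gamma)$.

\emph{Step 4: bounds on $\Lambda$.} For $\alpha>0$, a centred ball minimises $\int\|y\|^\alpha dy$ among sets of given volume. Thus $E\|g_1\|^\alpha\ge c_{r,\alpha}\,t\,|\{f>t\}|^{1+\alpha/r}$. If this moment is finite, then $t|\{f>t\}|=O(t^{\alpha/(\alpha+r)})$. If $f$ is also bounded, then $\Lambda<\infty$.

Now let $f$ be log-concave, with supremum $f_{\max}$. Choose $x_0$ with $f(x_0)>f_{\max}/e$. If $a\ge1$ and $f(y)>f_{\max}e^{-a}$, log-concavity gives $f\{x_0+(y-x_0)/a\}>f_{\max}e^{-2}$. Hence $|\{f>f_{\max}e^{-a}\}|\le a^re^2/f_{\max}$, and
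\[
\Lambda\le1+\int_1^\infty(a^re^{2-a})^{1/3}\,da .
\]
This bound depends only on $r$. \hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{cor:mix}.}
Put $W_\theta=\Lh(x)/f_\theta(x)$ when $f_\theta(x)>0$. When $f_\theta(x)=0$, Theorem \ref{thm:exact}(c) gives $\Lh=0$ almost surely, and we put $W_\theta=1$. Let
\[
\Delta_p(x)=\int E|W_\theta-1|^p\,\Pi(\theta\mid x)\,d\theta .
\]
By Fubini's theorem and Theorem \ref{thm:noise},
\begin{equation}\label{eq:Delta}
E_x\Delta_p(x)\le C_{r,p}\,\bar\Lambda\,(\log m/m)^{\gamma p}.
\end{equation}

For (a) we compare acceptance probabilities, as in Andrieu and Vihola (2015). Start both chains at the same $\theta_0\sim\Pi$. Use the same proposals and uniform variables until their decisions differ. Let $R=R(\theta,\theta')$ be the ideal Metropolis--Hastings ratio, and let $W$ and $W'$ be independent copies of $W_\theta$ and $W_{\theta'}$. In the stationary pseudo-marginal chain, the law of the current $W$ is size-biased. So at any given step of that chain, its decision differs from the ideal decision with probability
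\[
\iint E\bigl|\min(W,RW')-W\min(1,R)\bigr|\,\Pi(\theta\mid x)q(\theta,\theta')\,d\theta'd\theta .
\]
The absolute value is at most $2|W-1|+R|W'-1|$. Also $\Pi(\theta\mid x)q(\theta,\theta')R\le\Pi(\theta'\mid x)q(\theta',\theta)$. The probability is therefore at most $3\Delta_1(x)$. A union bound gives $d_I(x)\le3I\Delta_1(x)$, and \eqref{eq:Delta} proves (a).

For (b), \eqref{eq:Delta} shows that for almost every $x$, $\Delta_p(x)$ is finite for all $1\le p<p^*$. If $\sup_\theta f_\theta(x)<\infty$, it follows that $E\Lh_1^p<\infty$. By the Marcinkiewicz--Zygmund strong law, the averages of $\Lh_i$ and of $\xi(\theta_i)\Lh_i$ differ from their means by $o(I^{1/p-1})$ almost surely. These means are $Z(x)$ and $Z(x)\int\xi\,\Pi$. Finally, $1-1/p\uparrow\gamma$ as $p\uparrow p^*$. \hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:limits}.}
\emph{Parts (a) and (b).} Let $H$ be a set with $P_f(H)>0$ whose closure does not contain $x$. Put $f_H=f1_H/P_f(H)$. For every $n$,
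\[
E_f\bigl[T\,1\{N=n,\ g_1,\ldots,g_n\in H\}\bigr]=P_f(H)^n\,E_{f_H}\bigl[T\,1\{N=n\}\bigr].
\]
The density $f_H$ vanishes near $x$. If it belongs to the class, exactness makes the right side zero. Under $f$, we then have $T=0$ almost surely whenever all the replicates lie in $H$.

For (a), take $H$ to be an open half-space with rational coefficients, so that $f_H\in\F$. If $x$ is outside the convex hull of the replicates, they almost surely lie in one of the countably many such half-spaces that meet the conditions above.

For (b), let $f$ be normal and $H=\{y:|y_1-x_1|>\epsilon\}$. Then $f_H$ is a mixture of two log-concave densities. Letting $\epsilon\downarrow0$ gives $T=0$ almost surely under $f$. This contradicts $E_fT=f(x)>0$.

\emph{A perturbation.} Let $\Phi(y)=\|y\|^2/2$ and $\kappa=1/\gamma-2$. Thus $\kappa=(r+1)/2$ in case (U) and $\kappa=r/2$ in case (L). Fix a point $x$, with $x\ne0$ in case (U), and a small $\delta>0$. Define
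\[
\Psi(y)=\begin{cases}\{\Phi(x)+\delta\}\,1\{x^T(y-x)\ge-\delta\}&\text{in case (U)},\\ \Phi(x)+x^T(y-x)+\delta&\text{in case (L)},\end{cases}
\]
and let $\varphi=(\Psi-\Phi)_+$. Both $e^{-\Phi}$ and $e^{-\Psi}$ belong to $\F$, and $\F$ is closed under minima. Hence $e^{-\Phi-\varphi}\in\F$.

The identity $\Phi(y)=\Phi(x)+x^T(y-x)+\|y-x\|^2/2$ gives the following facts. The function $\varphi$ is continuous at $x$, with $\varphi(x)=\delta$ and $0\le\varphi\le2\delta$. On $\{\varphi>0\}$ we have $\|y-x\|<2\sqrt\delta$. In case (U) we also have $|x^T(y-x)|\le\delta$ and $|\Phi(y)-\Phi(x)|\le\delta$ there. Conversely, $\varphi\ge\delta/2$ if $\|y-x\|^2\le\delta/2$ and, in case (U), $|x^T(y-x)|\le\delta/4$. Therefore
\[
|\{\varphi>0\}|\le C\delta^\kappa,\qquad|\{\varphi\ge\delta/2\}|\ge c\delta^\kappa .
\]
The constants may now depend on $x$, but they are uniform for $1\le\|x\|\le2$.

Let $f$ be a density bounded by $C$, and put $\tilde f=fe^{-\varphi}/E_fe^{-\varphi}$. Jensen's inequality and the bound $e^{-\varphi}\le1-\varphi+\varphi^2/2$ give
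\begin{equation}\label{eq:kl}
fe^{-\varphi}\le\tilde f\le f\exp(-\varphi+C\delta^{1+\kappa}),\qquad D_{KL}(f\,\|\,\tilde f)\le\tfrac12E_f\varphi^2\le C\delta^{2+\kappa}.
\end{equation}
Let $P$ and $\tilde P$ be the laws of the stopped record of a procedure under $f$ and $\tilde f$. The record includes the auxiliary randomness. If $E_fN<\infty$, Wald's identity gives
\begin{equation}\label{eq:wald}
D_{KL}(P\,\|\,\tilde P)=E_fN\cdot D_{KL}(f\,\|\,\tilde f)\le C\delta^{2+\kappa}E_fN .
\end{equation}

\emph{Part (c).} After an affine change of coordinates, $f$ is standard normal. Then $\tilde f\in\F$. For small $\delta$, exactness and \eqref{eq:kl} give
\begin{equation}\label{eq:gap}
E_fT-E_{\tilde f}T=f(x)-\tilde f(x)\ge c\delta .
\end{equation}
On the other hand, $d\tilde P/dP\ge1-\sum_{i\le N}\varphi(g_i)$. So the left side of \eqref{eq:gap} is at most
\[
2\delta\,E_f\bigl[T\,\#\{i\le N:\|g_i-x\|<2\sqrt\delta\}\bigr].
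\]
If $E_f(TN)<\infty$, this is $o(\delta)$ by dominated convergence, which is a contradiction.

Next suppose that $E_fN<\infty$ and $E_fT^p<\infty$, where $p=p^*=(2+\kappa)/(1+\kappa)$. Let $M=\delta^{-1-\kappa}$ and $U=\min(T,M)$. Since $1<p<2$, dominated convergence gives
\[
E_f(T-M)_+=o(M^{1-p})=o(\delta),\qquad E_fU^2=o(M^{2-p})=o(\delta^{-\kappa}).
\]
For $a,a'\ge0$ we have $a-a'\le2\sqrt a(\sqrt a-\sqrt{a'})$. Apply this to the densities of $P$ and $\tilde P$, multiply by $U\ge0$, and use the Cauchy--Schwarz inequality. Since $\int(\sqrt{dP}-\sqrt{d\tilde P})^2\le D_{KL}(P\,\|\,\tilde P)$, we obtain
\[
E_fT-E_{\tilde f}T\le E_f(T-M)_++2\bigl\{E_fU^2\cdot D_{KL}(P\,\|\,\tilde P)\bigr\}^{1/2}.
\]
By \eqref{eq:wald} the right side is $o(\delta)$, again contradicting \eqref{eq:gap}.

\emph{Part (d).} We use Assouad's method. There are at least $c\delta^{-\kappa}$ points $x_i$ with $1\le\|x_i\|\le2$ whose perturbations $\varphi_i$ are positive on disjoint sets. In case (L), take a maximal $4\sqrt\delta$-separated set. In case (U), take such a set on each of a sequence of spheres on which the values of $\Phi$ are $3\delta$ apart.

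For each binary vector $\omega$, let $f_\omega\propto\exp(-\Phi-\sum_i\omega_i\varphi_i)$. By disjointness, this is a multiple of the minimum of $e^{-\Phi}$ and those $e^{-\Psi_i}$ with $\omega_i=1$. So $f_\omega\in\F$. It is within a factor $e^{2\delta}$ of the standard normal density, so $\Lambda(f_\omega)\le\Lambda_r$.

Take $\delta=c_1m^{-\gamma}$ with $c_1$ small. Let $\omega$ and $\omega'$ differ only in coordinate $i$, and let $y$ satisfy $\varphi_i(y)\ge\delta/2$. By \eqref{eq:kl}, $|f_\omega(y)-f_{\omega'}(y)|\ge c\delta$. By \eqref{eq:wald} and Pinsker's inequality, the two laws of $T(y)$ are within $1/2$ in total variation. Hence
\[
E_{f_\omega}|T(y)-f_\omega(y)|+E_{f_{\omega'}}|T(y)-f_{\omega'}(y)|\ge c\delta/2 .
\]
Average over $\omega$, and integrate over the disjoint sets $\{\varphi_i\ge\delta/2\}$, whose total volume is at least $c$. The average integrated risk is at least $c\delta$, so some $f_\omega$ has at least this risk. \hfill$\square$

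\end{document}
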